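# Pathwise Gaussian equivalence of deep random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network with frozen Gaussian weights is expected to behave like a linear network with fresh noise in every layer. This has so far been verified one observable at a time. We prove that it holds for the networks themselves. For smooth odd activations, once every width exceeds a constant multiple of the number of inputs, the two networks can be coupled so that, after a rotation of each layer, their normalized weights and features agree up to an error that vanishes in operator norm. Their entire risk landscapes therefore coincide, for non-convex losses and any number of outputs. The coupling is impossible for narrow layers, and at every proportional width for the sign activation. The main step couples a sample covariance matrix to a Wishart matrix in the proportional regime. It needs neither independent coordinates, nor a density, nor a matching fourth moment.

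## 1 Introduction

Networks whose hidden layers are frozen at a random initialization are among the few deep models with computable learning curves. Schröder, Cui, Dmitriev and Loureiro [1] studied this *deep random features* (dRF) model with widths proportional to the sample size. They proved deterministic equivalents for its resolvents and conjectured that the test error of a convex readout is that of a Gaussian model. Behind both statements lies one informal picture, found also in [2]: a non-linear layer acts as a linear layer followed by independent Gaussian noise.

Taken literally, the picture is false. The network is deterministic given its weights, and a tanh neuron has bounded output. Existing theorems therefore select a statistic and show that it has the same limit in both models. We show that in wide enough layers the two models differ, asymptotically, only by a choice of basis. Our **main contributions** are:

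- In Section 3 we prove that a matrix with $k\ge Cn$ independent regular rows in $\mathbb R^n$ is, after a random rotation, close in operator norm to a Gaussian matrix (Theorem 3.1). We deduce a coupling of all weights and features of a dRF with those of the noisy linear network (Theorem 3.2).
- In Section 4 we conclude that the training and test risks agree uniformly over the readout weights. No convexity or delocalization is assumed, and the number of outputs may grow arbitrarily fast.
- In Section 5 we show that the width condition cannot be dropped, and that no constant suffices for the sign activation.

### Related work

*Spectra of random features* were computed in [3, 4] for one layer and in [5, 1] for several. Optimal anisotropic local laws for non-separable sample covariance matrices are proved in [6, 7]. These results test a resolvent against deterministic observables. They do not compare the laws of the matrices.

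*Gaussian universality* of one-layer empirical risk minimization is due to [8, 9]. Non-convex losses are allowed in [9], with finitely many outputs and parameters confined to directions in which the features obey a central limit theorem. For deep features, [10] treats strongly convex objectives and odd activations by replacing one layer at a time, and [11] treats ridge regression.

*Central limit theorems for Gram matrices* [12, 13] require $k\gg n^3$ and have a Wigner limit. For $k$ proportional to $n$, universality has been conjectured in matrix denoising with independent factor entries [14, 15]. In [15] it is argued that universality ends where the factors become recoverable. That idea guides our proof, although our matrices have dependent entries and carry no noise.

*Our tools* include Stein kernels of Gaussian functionals [16, 13], their use along the Ornstein–Uhlenbeck flow [17], overlap concentration through side information [18], the local linearization of [19], and matrix chaos inequalities [20].

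## 2 Setting & preliminaries

The columns of $X_0\in\mathbb R^{d\times n}$ are all the inputs under consideration, training and test. Put $k_0=d$. For a fixed depth $L$ and $1\le\ell\le L$ let
$$X_\ell=\sigma_\ell\big(W_\ell X_{\ell-1}/\sqrt{k_{\ell-1}}\big)\in\mathbb R^{k_\ell\times n},$$
and write $K_\ell=X_\ell^\top X_\ell/k_\ell$ for $\ell\ge0$. The $W_\ell$ are independent standard Gaussian matrices, independent of the inputs and their labels.

**Assumption 2.1 (Data).** There are constants $C_0,r_1>0$ such that, as $n\to\infty$, $\mathbb P(\|K_0\|\le C_0)\to1$ and $\|K_0-r_1I\|_{\max}\to0$ in probability.

**Assumption 2.2 (Activations).** Each $\sigma_\ell$ is odd and not linear, and both $\sigma_\ell$ and $\sigma_\ell'$ are Lipschitz.

These cover tanh and erf networks on Gaussian inputs with bounded covariance and convergent positive normalized trace, at any fixed ratio $n/d$.

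### 2.1 The noisy linear network

For $g\sim\mathcal N(0,r_\ell)$ set
$$r_{\ell+1}=\mathbb E\sigma_\ell(g)^2,\qquad \kappa_1^\ell=\mathbb E[g\sigma_\ell(g)]/r_\ell,\qquad \kappa_*^\ell=\big(r_{\ell+1}-r_\ell(\kappa_1^\ell)^2\big)^{1/2}>0.$$
The linear network of [1, 2] is defined by $X_0^{\rm lin}=X_0$ and
$$X_\ell^{\rm lin}=\kappa_1^\ell\,W_\ell^{\rm lin}X_{\ell-1}^{\rm lin}/\sqrt{k_{\ell-1}}+\kappa_*^\ell\,\Xi_\ell .$$
Here all $W_\ell^{\rm lin},\Xi_\ell$ are standard Gaussian matrices, independent of each other and of the data. We denote its kernels by $K_\ell^{\rm lin}$.

### 2.2 Notation

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product of vectors, matrices and tensors. The normalized trace is $\langle B\rangle$. The standard Gaussian law and its density are both written $\phi$.

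## 3 Pathwise equivalents

Let $p\le n$, $\Lambda\ge1$ and $w\sim\mathcal N(0,I_p)$. We call $F:\mathbb R^p\to\mathbb R^n$ *$\Lambda$-regular* if it is odd, $\mathbb EF(w)F(w)^\top=I$, and for all $u,v$,
$$\|\nabla F(u)\|\le\Lambda,\qquad |\nabla F(u)-\nabla F(v)|\le\Lambda|u-v|.$$

**Theorem 3.1 (Rotated rows are Gaussian).** *For every $\Lambda$ there are $\gamma_\Lambda<\infty$ and $\varepsilon_n\to0$ with the following property. Let $F$ be $\Lambda$-regular and $k\ge\gamma_\Lambda n$. Let $S\in\mathbb R^{k\times n}$ have independent rows distributed as $F(w)$, and let $O$ be an independent Haar orthogonal matrix. Then $(O,S)$ can be coupled with a standard Gaussian matrix $G$ so that*
$$\mathbb E\|OS-G\|\le\varepsilon_n\sqrt k .$$

In particular $\|S^\top S/k-G^\top G/k\|\to0$ in probability. At fixed $k/n$, two independent Wishart matrices remain at a distance of order $\sqrt{n/k}$, so the coupling reproduces the finite-width fluctuation itself. The law of $F(w)$ may be singular. This lets us apply the theorem to a neuron's weights and outputs jointly.

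**Theorem 3.2 (Pathwise equivalent for dRF).** *Under Assumptions 2.1 and 2.2 there is $\gamma_*<\infty$, depending only on $C_0$, $r_1$ and $\sigma_1,\dots,\sigma_L$, with the following property. If $k_\ell\ge\gamma_*n$ for $1\le\ell\le L$, then the two networks can be coupled, on the same data and together with orthogonal matrices $O_0=I,O_1,\dots,O_L$, so that for each $\ell\ge1$*
$$\frac{\|O_\ell X_\ell-X_\ell^{\rm lin}\|+\|O_\ell W_\ell O_{\ell-1}^\top-W_\ell^{\rm lin}\|}{\sqrt{k_\ell}}\longrightarrow0\quad\text{in probability.}$$
*In particular $\|K_\ell-K_\ell^{\rm lin}\|\to0$ in probability.*

The proofs are in Appendices A and B.

*Remark 3.3.* Some symmetry assumption is needed. Even components of the activation can create outlying eigenvalues that the linear network lacks [21].

### 3.1 Outline of the argument

We ask what an observer of $OS$ can infer about the rows of $S$, and give the observer a Gaussian side channel of strength $\lambda$. Let $q(\lambda)$ be the overlap of the resulting estimate with the truth.

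A large overlap forces a large mutual information between $OS$ and the channel. Stein's identity bounds that information by the overlap again, with an extra factor $n/k$. Iterating from large to small $\lambda$ gives $q(\lambda)\le C\lambda$, so most rows are hidden. Splitting the rows into independent groups shows that every row is hidden. A second use of Stein's identity then bounds the score of $OS$ in operator norm.

The argument is run after adding a small amount of noise to $S$. A Fisher information bound keeps the required ratio $k/n$ independent of this noise, which is removed at the end.

## 4 Gaussian universality of the risk landscape

Let the readout be $\Theta\in\mathbb R^{m\times k_L}$, where $m=m(n)$ is arbitrary. A *risk* is a function $\mathcal L:\mathbb R^{m\times n}\to\mathbb R_+$, which may depend on the inputs and labels, such that $\mathcal L(0)\le C$ and
$$|\mathcal L(Z)-\mathcal L(Z')|\le C\Big(1+\frac{|Z|+|Z'|}{\sqrt{mn}}\Big)\frac{|Z-Z'|}{\sqrt{mn}}$$
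for a constant $C$. Take a training risk $\mathcal L_{\rm tr}$ and a test risk $\mathcal L_{\rm te}$, for instance averages over disjoint sets of $\Theta(n)$ columns. For fixed $\lambda>0$ put
$$\mathcal R(\Theta)=\mathcal L_{\rm tr}\Big(\frac{\Theta X_L}{\sqrt{k_L}}\Big)+\frac{\lambda|\Theta|^2}{2mn},\qquad \epsilon_g(\Theta)=\mathcal L_{\rm te}\Big(\frac{\Theta X_L}{\sqrt{k_L}}\Big).$$
Define $\mathcal R^{\rm lin}$ and $\epsilon_g^{\rm lin}$ in the same way from $X_L^{\rm lin}$.

**Corollary 4.1.** *In the coupling of Theorem 3.2 the following hold in probability.*

1. *For every fixed $R$,*
$$\sup_{|\Theta|^2\le Rmn}\Big(|\mathcal R(\Theta)-\mathcal R^{\rm lin}(\Theta O_L^\top)|+|\epsilon_g(\Theta)-\epsilon_g^{\rm lin}(\Theta O_L^\top)|\Big)\to0.$$
2. *We have $\min\mathcal R-\min\mathcal R^{\rm lin}\to0$. For fixed $\delta\ge0$, each $\delta$-minimizer of either problem corresponds to a $(\delta+o(1))$-minimizer of the other, with the same test error up to $o(1)$.*
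3. *If $\mathcal L_{\rm tr}$ is convex, the test errors of the two minimizers differ by $o(1)$.*

*Proof.* The two output matrices differ in Euclidean norm by at most $|\Theta|\,\|O_LX_L-X_L^{\rm lin}\|/\sqrt{k_L}$, and both kernels are bounded with probability tending to one. This gives 1. All $\delta$-minimizers satisfy $|\Theta|^2\le2(C+\delta)mn/\lambda$, which gives 2. In the convex case, strong convexity places an $o(1)$-minimizer within $o(\sqrt{mn})$ of the minimizer, which gives 3. ∎

For independent Gaussian inputs, the columns of $X_L^{\rm lin}$ are independent Gaussian vectors given the weights, with the linearized covariance of [1]. The labels are arbitrary and are the same in both problems.

## 5 Breakdown of the equivalence

**Proposition 5.1 (Narrow layers).** *Let Assumptions 2.1 and 2.2 hold, with $k_\ell\ge\gamma_*n$ for $1\le\ell<L$. There are $\gamma_0,c>0$ such that, if $k_L\le\gamma_0n$, then under every coupling*
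$$\mathbb P\Big(\min_{O\ \rm orthogonal}\|OX_L-X_L^{\rm lin}\|\ge c\sqrt n\Big)\to1.$$

**Proposition 5.2 (Sign activation).** *Let $L=1$, $\sigma_1=\operatorname{sign}$ and $k_1=\gamma n$ with $\gamma\ge1$. Under every coupling, $\|K_1-K_1^{\rm lin}\|\ge e^{-C\gamma}$ with probability tending to one, where $C$ is an absolute constant.*

Both are proved in Appendix C. The deterministic equivalents of [1] hold at every ratio of width to sample size, so they do not detect the change between Proposition 5.1 and Theorem 3.2. In a narrow layer, a non-convex loss can detect it by singling out one neuron.

## 6 Conclusion

Above a constant ratio of width to sample size, a smooth odd dRF is asymptotically a rotated noisy linear network. Below another constant it is not. Our constant $\gamma_*$ is large, and we give no rate of convergence. Whether the two regimes meet at a sharp threshold remains open. For narrow layers, our results neither prove nor contradict the conjecture of [1] on convex readouts.

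## A Rotated matrices with independent rows

### A.1 Tools and notation

Put $c_t=e^{-t}$ and $\eta_t=(1-c_t^2)^{1/2}$, and let $P_t$ be the Ornstein–Uhlenbeck semigroup. For a centered vector-valued Lipschitz function $g$ of a standard Gaussian vector, let $\Gamma_g=\int_0^\infty\nabla P_tg\,dt$. We use the following standard facts.

- Gaussian integration by parts gives, for scalar $f$,
$$\mathbb E[gf]=\mathbb E[\Gamma_g\nabla f].\tag{1}$$
- Besides the Gaussian Poincaré inequality, we have for $p\ge2$
$$\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\||\nabla f|\big\|_{L^p}.\tag{2}$$
- If $V_s=\sqrt s\,v+Z$, with $Z$ standard Gaussian and independent of $(v,\mathcal O)$, then by [22]
$$\begin{aligned}I(v;V_\epsilon\mid\mathcal O)&=\tfrac12\int_0^\epsilon\mathbb E\big|v-\mathbb E[v\mid\mathcal O,V_s]\big|^2ds,\\ \mathbb E\,\mathrm{KL}(P_{V_\epsilon\mid\mathcal O}\|\phi)&=\tfrac12\int_0^\epsilon\mathbb E\big|\mathbb E[v\mid\mathcal O,V_s]\big|^2ds.\end{aligned}\tag{3}$$
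- A law $P$ with mean $\mu$ satisfies
$$\mathrm{KL}(P\|\phi)\ge|\mu|^2/2.\tag{4}$$

**Lemma A.1.** *If $g$ is $\Lambda$-Lipschitz, then $\|\Gamma_g\|\le\Lambda$ and $\Gamma_g$ is $\Lambda$-Lipschitz for $|\cdot|$. If also $|g|\le b$, then $|\Gamma_g|\le\pi b/2$.*

*Proof.* We have
$$\nabla P_tg(\omega)=c_tP_t\nabla g(\omega)=\frac{c_t}{\eta_t}\mathbb E[g(c_t\omega+\eta_tz)z^\top].$$
The first form gives the operator bound. The second and Bessel's inequality give $|\nabla P_tg|\le(c_t/\eta_t)\sup|g|$. Applying this to $\partial_vg$ gives $|\partial_v\nabla P_tg|\le(c_t^2/\eta_t)\Lambda|v|$. Integrate in $t$. ∎

Fix any sequence of $\Lambda$-regular maps and $\rho\in(0,1)$. For $\omega=(w,z)$ standard Gaussian in $\mathbb R^{p+n}$ define
$$y=\sqrt{1-\rho^2}\,F(w)+\rho z,\qquad h=\Gamma_y\nabla y^\top-I,\qquad \chi=\Gamma_h\nabla y^\top,\qquad x=(y,h,\chi).$$
The matrix $h$ and the three-tensor $\chi$ depend only on $w$.

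Until Section A.5 we take $k=\gamma n$, where the integer $\gamma$ is large in terms of $\Lambda$. **Constants $C$ depend only on $\Lambda$.** Constants in $O(\cdot)$, and the meaning of "$n$ large", may also depend on $\gamma$ and $\rho$.

By (1), $\mathbb Eh=0$ and $\mathbb E\chi=\mathbb E[h\otimes y]$. The latter vanishes because $h$ is even and $y$ is odd. Lemma A.1 shows that $x$ is $C$-Lipschitz and $\|h\|\le C$. Moreover, for unit $u$,
$$|\chi[u,\cdot,\cdot]|+|\chi[\cdot,u,\cdot]|+|\chi[\cdot,\cdot,u]|\le C.\tag{5}$$
For the first two terms apply the last part of Lemma A.1 to $h^\top u$ and $hu$. For the third use $\|\Gamma_h\|\le C$. Hence $|h|^2+|\chi|^2\le Cn$ and $\mathbb E|x|^2\le Cn$.

Take independent copies $\omega_1,\dots,\omega_k$, and from now on write $\omega$ for the whole collection. Put $\mathbf x=(x_a)_{a\le k}$, let $S_\rho$ have rows $y_a$, and let $o_a$ be the columns of $O$. Set
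$$Y=OS_\rho=\sum_ao_ay_a^\top,\qquad A=Y^\top Y.$$
The event $\mathcal E=\{kI/2\preceq A\preceq2kI\}$ has probability at least $1-2e^{-n}$ [23, Theorem 4.6.1]. For unit $u\in\mathbb R^k$, the variable $|\sum_au_ax_a|$ is $C$-Lipschitz with mean at most $C\sqrt n$. By a net argument, the matrix with rows $x_a$ has norm at most $C\sqrt k$ with probability $1-e^{-k}$, and its fixed moments are of that order.

For an independent Brownian motion $\mathcal B$, define the side channel, the posterior mean and the overlap by
$$U_\lambda=\sqrt\lambda\,\mathbf x+\mathcal B_\lambda/\sqrt\lambda,\qquad \mathbf m_\lambda=\mathbb E[\mathbf x\mid Y,U_\lambda],\qquad q(\lambda)=\frac{\mathbb E|\mathbf m_\lambda|^2}{kn}.$$
The value $\lambda=0$ means that there is no side channel. The process $\mathbf m_\lambda$ is a martingale, so $q$ is nondecreasing. Also $q\le C$.

A *replica* $(O',\omega')$ is a conditionally independent copy of $(O,\omega)$ given $(Y,U_\lambda)$. Given $(Y,U_\lambda,\omega)$, the matrix $O$ is uniform subject to $OS_\rho=Y$. Therefore
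$$T:=O^\top O'=R+R^\perp,\qquad R_{ab}=y_a^\top A^{-1}y_b',\qquad |R_{ab}|\le1.\tag{6}$$
Given $(Y,U_\lambda,\omega,\omega')$, the matrix $R^\perp$ is a uniform isometry between two subspaces of dimension $k-n$. Its entries are centered and sub-Gaussian at scale $(k-n)^{-1/2}$.

Let $Y_t=c_tY+\eta_tZ$ with $Z$ an independent standard Gaussian matrix. The conditional score of $Y_t$ relative to $\phi$ is
$$\zeta_t=Y_t-\eta_t^{-1}\mathbb E[Z\mid Y_t,U_\lambda]=\mathbb E\big[c_tY-(c_t^2/\eta_t)Z\mid Y_t,U_\lambda\big].\tag{7}$$
De Bruijn's identity gives
$$I(Y;U_\lambda)\le\mathbb E\,\mathrm{KL}(P_{Y\mid U_\lambda}\|\phi)=\int_0^\infty\mathbb E|\zeta_t|^2dt.\tag{8}$$

Finally, consider any channel $U=\Pi\mathbf x+Z'$ with $\Pi$ deterministic and $\|\Pi\|\le C$. Put $\Phi=\log[p(Y,U)/\phi(U)]$, where $p$ is the joint density. Differentiating the Gaussian density of $(Y,U)$ given $(O,w_1,\dots,w_k)$, in which $y_a=Y^\top o_a$, gives
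$$\nabla_U\Phi=\Pi\,\mathbb E[\mathbf x\mid Y,U],\qquad \nabla_Y\Phi=\mathbb E\Big[\sum_ao_a\big((\Pi^\top Z')^y_a-z_a/\rho\big)^\top\Bigm|Y,U\Big].\tag{9}$$
The superscript selects the $y$-component. The function $\Phi$ is invariant under left rotations of $Y$, so its value depends only on the Gaussian variables $(\omega,Z')$.

### A.2 A Fisher information bound uniform in the noise

Let $M_a=\nabla y(\omega_a)\nabla y(\omega_a)^\top$. Then $\rho^2I\preceq M_a\preceq\Lambda^2I$, and the Poincaré inequality gives $\mathbb EM_a\succeq I$. Put
$$H=\frac1k\sum_ay_ay_a^\top\otimes M_a.$$

**Lemma A.2.** *If $\gamma\ge2\Lambda^2$, then $\limsup_n n^{-2}\mathbb E\operatorname{tr}(H+\rho^2)^{-1}\le2$.*

*Proof.* Let $\mathcal G=(H+\rho^2)^{-1}$, and let $\mathcal G_a$ be the same resolvent without the $a$-th summand. With $\operatorname{Tr}_1$ the partial trace over the first factor, set
$$B=\tfrac1n\operatorname{Tr}_1\mathcal G,\qquad B^\circ=\tfrac1n\operatorname{Tr}_1\mathcal G_1,\qquad B_a=\tfrac1n(y_a\otimes I)^\top\mathcal G_a(y_a\otimes I).$$
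Both $B$ and $B^\circ$ lie between $0$ and $\rho^{-2}I$. The difference $\mathcal G_1-\mathcal G$ is positive semidefinite of rank at most $n$, so $|B-B^\circ|\le\rho^{-2}$. The Poincaré inequality gives $\operatorname{Var}(y^\top Qy)\le4\Lambda^2|Q|^2$. Summing over the entries of $B_1$ yields $\mathbb E|B_1-B^\circ|^2=O(1)$.

Take the partial trace of $I-\rho^2\mathcal G=\mathcal GH$ and use the Woodbury identity:
$$I-\rho^2B=\frac1k\sum_aB_a\,\mathcal N_a(B_a),\qquad \mathcal N_a(Q)=(M_a^{-1}+Q/\gamma)^{-1}.$$
On positive semidefinite matrices, $\mathcal N_a$ is bounded in operator norm and Lipschitz for $|\cdot|$. Multiply by $B^j$ for fixed $j$ and take traces. Exchangeability gives
$$\mathbb E\langle(B^\circ)^j\rangle\ge\mathbb E\langle(B^\circ)^{j+1}\mathcal N_1(B^\circ)\rangle-o(1).$$

Let $\nu$ be a subsequential limit of the mean spectral measure of $B^\circ$, and let $\beta=\max\operatorname{supp}\nu$. Replacing $B^\circ$ by $\min(B^\circ,\beta)$ inside $\mathcal N_1$ costs $o(1)$, and
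$$\mathcal N_1(\min(B^\circ,\beta))\succeq\frac{M_1}{1+\Lambda^2\beta/\gamma}\succeq\frac{M_1}{1+\beta/2}.$$
Since $M_1$ is independent of $B^\circ$, we obtain $\int t^{j+1}d\nu\le(1+\beta/2)\int t^jd\nu$. Letting $j\to\infty$ gives $\beta\le2$. The claim follows because $n^{-2}\operatorname{tr}\mathcal G=\langle B\rangle$. ∎

**Lemma A.3.** *For $n$ large, $\mathbb E|\zeta_t|^2\le Ckn\,t^{-2/3}$ for all $t\in(0,1]$ and $\lambda\in[0,1]$.*

*Proof.* Write $c=c_t$, $\eta=\eta_t$ and $\epsilon=\eta^{2/3}$.

*Linearization.* Represent $\omega=\sqrt{1-\epsilon^2}\,\omega^0+\epsilon\omega^1$ and $O=O^0e^{\epsilon\Upsilon}$ with independent ingredients. Here $\omega^0,\omega^1$ are standard Gaussian, $O^0$ is Haar, and $\Upsilon$ is antisymmetric with $\mathcal N(0,1/k)$ entries above the diagonal. Let $S^0=S_\rho(\omega^0)$, and let $\dot S$ have rows $\nabla y(\omega_a^0)\omega_a^1$. Then
$$(O^0)^\top Y=\mathbb E[S_\rho\mid\omega^0]+\epsilon N+E,\qquad N=\dot S+\Upsilon S^0,$$
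where
$$E=\big(S_\rho-\mathbb E[S_\rho\mid\omega^0]-\epsilon\dot S\big)+(e^{\epsilon\Upsilon}-I)(S_\rho-S^0)+(e^{\epsilon\Upsilon}-I-\epsilon\Upsilon)S^0.$$
We have $\mathbb E|E|^2\le C\epsilon^4kn$. For the first term, use the Poincaré inequality in $\omega^1$ and the Lipschitz bound on $\nabla y$. For the others, use the bounded moments of $\|\Upsilon\|$.

*Non-degeneracy.* Given $\omega^0$, the matrix $N$ is Gaussian. With $M_a$, $H$ and $\mathcal E$ evaluated at $\omega^0$, its covariance $\mathcal K$ satisfies, for a matrix $Q$ with rows $Q_a$,
$$\langle Q,\mathcal KQ\rangle=\sum_aQ_a^\top M_aQ_a+\frac1{2k}|QS^{0\top}-S^0Q^\top|^2.$$
Decompose $Q=S^0\Theta/\sqrt k+Q^\perp$ with $S^{0\top}Q^\perp=0$. On $\mathcal E$, the second term is at least $|Q^\perp|^2/2$. The first is nonnegative and at least $\frac12\langle\Theta,H\Theta\rangle-\Lambda^2|Q^\perp|^2$. Also on $\mathcal E$ we have $H\succeq\rho^2I/2$, so
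$$C\langle Q,\mathcal KQ\rangle\ge\langle\Theta,(H+\rho^2)\Theta\rangle+|Q^\perp|^2,\qquad |Q|^2\le2(|\Theta|^2+|Q^\perp|^2).$$
The min-max principle gives $\operatorname{tr}\mathcal K^{-1}\le C\operatorname{tr}(H+\rho^2)^{-1}+Ckn$ on $\mathcal E$. Off $\mathcal E$ we use $\mathcal K\succeq\rho^2I$. Lemma A.2 now yields $\mathbb E\operatorname{tr}\mathcal K^{-1}\le Ckn$ for $n$ large.

*Information about the noise.* Write $Z=(Z_1+Z_2)/\sqrt2$ with independent standard Gaussian $Z_1,Z_2$. By symmetry, (4) and independence,
$$\mathbb E\big|\mathbb E[Z\mid Y_t,U_\lambda]\big|^2\le4I(Z_1;Y_t,U_\lambda)\le4I(Z_1;Y_t,U_\lambda\mid O^0,\omega^0).$$
Up to a known rotation and shift, the observation is
$$\Big(c\epsilon N+cE+\tfrac\eta{\sqrt2}(Z_1+Z_2),\ \sqrt\lambda\,(\mathbf x(\omega)-\mathbf x(\omega^0))+Z'\Big).$$
The information is at most the mean relative entropy of its law given $Z_1$ with respect to the Gaussian law of $(c\epsilon N+\eta Z_2/\sqrt2,Z')$. When $Z_1=0$, convexity in the common mixing variables $(\omega^1,\Upsilon)$ bounds this by
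$$\eta^{-2}\mathbb E|E|^2+\tfrac12\mathbb E|\mathbf x(\omega)-\mathbf x(\omega^0)|^2.$$
The shift by $\eta Z_1/\sqrt2$ adds a linear term of mean zero and a quadratic term of mean at most $\eta^2(2c\epsilon)^{-2}\mathbb E\operatorname{tr}\mathcal K^{-1}$. The total is at most
$$Ckn\big(\epsilon^4/\eta^2+\epsilon^2+\eta^2/\epsilon^2\big)\le Ckn\,\eta^{2/3}.$$
By (7), $\mathbb E|\zeta_t|^2\le Ckn\,\eta^{-4/3}$, and $\eta^2$ is comparable to $t$. ∎

### A.3 Overlaps of replicas

**Lemma A.4.** *Let $n^{-1/100}\le\lambda\le1$ and $q=q(2\lambda)$. There is $\lambda'\in[\lambda,2\lambda]$ such that replicas given $\mathcal O=(Y,U_{\lambda'})$ satisfy, uniformly in $\lambda$,*
$$\mathbb E\sum_a\Big[n\big(|R_{aa}|-2q/\gamma\big)_++\big(|\langle h_a,h_a'\rangle|-qn\big)_++\max_{b\ne a}|\langle h_a,h_b'\rangle|\Big]=O(n^{2-1/40}).$$

*Proof.* Put $\epsilon=n^{-1/4}$ and $\mathfrak h=k\log(2k+1)$. Martingale increments are orthogonal, so some $\lambda'\in[\lambda,2\lambda]$ has
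$$\Delta:=\mathbb E|\mathbf m_{\lambda'+\epsilon}-\mathbf m_{\lambda'}|^2=O(n^2\epsilon/\lambda)=O(n^{1.76}).$$
Write $\mathbf m=\mathbf m_{\lambda'}=(m_a)_a$.

*Step 1: replacing replicas by their mean.* Let $J$ be a function of $(\mathcal O,\mathbf x,\mathbf x')$ with at most $e^{\mathfrak h}$ values. Let $V=\sqrt\epsilon\,\mathbf x+Z'$ with fresh noise. By (3) and conditional independence,
$$\begin{aligned}\tfrac\epsilon2\mathbb E\big|\mathbf x-\mathbb E[\mathbf x\mid\mathcal O,\mathbf x',J]\big|^2&\ge I(\mathbf x;V\mid\mathcal O,\mathbf x',J)\ge I(\mathbf x;V\mid\mathcal O)-\mathfrak h\\&\ge\tfrac\epsilon2\mathbb E|\mathbf x-\mathbf m_{\lambda'+\epsilon}|^2-\mathfrak h.\end{aligned}$$
Thus $\mathbb E|\mathbb E[\mathbf x\mid\mathcal O,\mathbf x',J]-\mathbf m|^2\le\Delta+2\mathfrak h/\epsilon$. The same holds with $\mathbf x$ and $\mathbf x'$ exchanged.

Let $P_j$ be $\mathcal O$-measurable matrices of norm at most one. Replace first $\mathbf x$ and then $\mathbf x'$ by $\mathbf m$, conditioning as above and using Cauchy–Schwarz. This gives
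$$\mathbb E\big[\langle\mathbf x,P_J\mathbf x'\rangle-\langle\mathbf m,P_J\mathbf m\rangle\big]=O(n^{1.9}).\tag{10}$$

*Step 2: concentration of the mean.* For a deterministic matrix $0\preceq D\preceq I$, let $V=\sqrt\epsilon D^{1/2}\mathbf x+Z'$ and $\psi=\log[p(V\mid\mathcal O)/\phi(V)]$. This channel is a degraded version of the one in Step 1. Hence (4) and (3) give
$$\mathbb E[\psi\mid\mathcal O]\ge\tfrac\epsilon2\langle\mathbf m,D\mathbf m\rangle,\qquad \mathbb E\psi\le\tfrac\epsilon2\big(\mathbb E\langle\mathbf m,D\mathbf m\rangle+\Delta\big).$$
The variable $\psi$ is a difference of two functions $\Phi$. By (9) and Jensen's inequality, its gradient in the underlying Gaussian variables has $L^{\mathfrak h}$ norm $O(n)$. So (2) yields
$$\big\|\big(\langle\mathbf m,D\mathbf m\rangle-\mathbb E\langle\mathbf m,D\mathbf m\rangle\big)_+\big\|_{L^{\mathfrak h}}\le\Delta+O(n\sqrt{\mathfrak h}/\epsilon)=O(n^{1.76}).$$
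If $\|P\|\le1$, then $\langle\mathbf m,P\mathbf m\rangle=2\langle\mathbf m,D\mathbf m\rangle-|\mathbf m|^2$ with $D=(2I+P+P^\top)/4$. For any deterministic family of at most $e^{\mathfrak h}$ such matrices we conclude that
$$\mathbb E\max_P\big(\langle\mathbf m,P\mathbf m\rangle-\mathbb E\langle\mathbf m,P\mathbf m\rangle\big)=O(n^{1.9}).\tag{11}$$

*Step 3: diagonal overlaps.* Apply (11) to the projections on subsets of rows. Since $\mathbb E|m_a|^2\le qn$, this gives
$$\mathbb E\sum_a(|m_a|^2-qn)_+=O(n^{1.9}).$$
Next apply (10) with $J$ choosing a sign for each row. Use blocks $\pm I$ on the $h$-components, and then blocks $\pm\frac k2A^{-1}1_{\mathcal E}$ on the $y$-components. We obtain
$$\mathbb E\sum_a\Big(\big|\langle h_a,h_a'\rangle-|m_a^h|^2\big|+k1_{\mathcal E}\big|R_{aa}-\langle m_a^y,A^{-1}m_a^y\rangle\big|\Big)=O(n^{1.9}).$$
On $\mathcal E$ we have $0\le\langle m_a^y,A^{-1}m_a^y\rangle\le2|m_a|^2/k$. This bounds the first two terms in the lemma.

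*Step 4: off-diagonal overlaps.* Exchangeability and $0\le\mathbb E|\sum_am_a^h|^2\le Ckn$ give $\mathbb E\langle m_1^h,m_2^h\rangle=O(1)$. Let $P$ range over signed partial permutation matrices with zero diagonal, acting on the $h$-components. There are at most $e^{\mathfrak h}$ of them, so (10) and (11) give
$$\mathbb E\max_P\sum_{a,b}P_{ab}\langle h_a,h_b'\rangle=O(n^{1.9}).$$
Form the bipartite graph of pairs $a\ne b$ with $|\langle h_a,h_b'\rangle|\ge\vartheta n$. Its largest matching has mean size $O(n^{0.9}/\vartheta)$. Outside an exponentially unlikely event, the matrix $(\langle h_a,h_b'\rangle)$ has norm $O(n)$, so all degrees are $O(\vartheta^{-2})$. The graph therefore has $O(n^{0.9}\vartheta^{-3})$ edges in expectation. The last term in the lemma is at most $\vartheta kn+O(n^{1.9}\vartheta^{-3})$. Take $\vartheta=n^{-1/40}$. ∎

### A.4 Most rows are hidden

**Proposition A.5.** *There are $\gamma$ and $C_2$, depending only on $\Lambda$, such that for $n$ large, $q(\lambda)\le C_2\lambda$ for all $\lambda\ge n^{-1/100}$.*

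*Proof.* Let $n^{-1/100}\le\lambda\le1/2$. By the Brownian bridge decomposition, $U_\lambda=(U_{2\lambda}+Z'')/\sqrt2$, where $Z''$ is standard Gaussian and independent of $(O,\omega,(U_s)_{s\ge2\lambda})$.

For a test function $f(Y_t,U_\lambda)$,
$$\nabla_{\omega_a}f=c_t\nabla y_a^\top(\nabla_{Y_t}f)^\top o_a+\sqrt\lambda\,\nabla x_a^\top\nabla_{U_{\lambda,a}}f.$$
Apply (1) to each $y_a$ in (7). Then remove the derivatives from $f$ by integrating by parts in $Z$ and $Z''$. Since $\sum_ao_ao_a^\top=I$, the identity part of $\Gamma_y\nabla y^\top$ cancels the second term of (7). With $\tau=\Gamma_y\nabla x^\top$ we obtain
$$\zeta_t=\mathbb E\Big[\frac{c_t^2}{\eta_t}\sum_ao_a(h_aZ^\top o_a)^\top+c_t\sqrt{2\lambda}\sum_ao_a(\tau_aZ_a'')^\top\Bigm|Y_t,U_\lambda\Big].\tag{12}$$

Take $\lambda'\in[2\lambda,4\lambda]$ from Lemma A.4, applied to $2\lambda$. Conditioning instead on $(Y,U_{\lambda'},U_{2\lambda},Z,Z'')$ can only increase the second moment. Express the square with replicas given $(Y,U_{\lambda'})$ and average over $Z,Z''$:
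$$\mathbb E|\zeta_t|^2\le\frac{c_t^4}{\eta_t^2}\mathcal S_1+2c_t^2\lambda\mathcal S_2,$$
where
$$\mathcal S_1=\mathbb E\sum_{a,b}T_{ab}^2\langle h_a,h_b'\rangle,\qquad \mathcal S_2=\mathbb E\sum_aT_{aa}\langle\tau_a,\tau_a'\rangle.$$
We have $\sum_bT_{ab}^2=1$ and $|\tau|^2\le Cn$. By (6), $T_{aa}$ has conditional mean $R_{aa}$ and conditional variance $O(1/n)$. Lemma A.4 therefore gives
$$\mathcal S_1\le\frac{4kn}{\gamma^2}q(4\lambda)^3+O(n^{2-1/40}),\qquad \mathcal S_2\le\frac{Ckn}\gamma q(4\lambda)+O(n^{2-1/40}).$$
In (8), use Lemma A.3 for $t\le\lambda^6$ and these bounds for $t>\lambda^6$. Since $n^{-1/40}\log n=o(\lambda^2)$, for $n$ large we get
$$\frac{I(Y;U_\lambda)}{kn}\le C\lambda^2+\frac{C\lambda}\gamma q(4\lambda)+\frac{C\log(1/\lambda)}{\gamma^2}q(4\lambda)^3.\tag{13}$$

For the reverse inequality, consider one row and $V=\sqrt s\,x+Z'$. By (1),
$$\mathbb E[x\mid V]=\sqrt s\,\mathbb E[\Gamma_x\nabla x^\top Z'\mid V].$$
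The matrix $\Gamma_x\nabla x^\top$ has norm at most $C$ and rank at most $2n$, so $\mathbb E|\mathbb E[x\mid V]|^2\le Csn$. Two applications of (3) give
$$\frac{\lambda kn}4q(\lambda/2)\le\mathbb E\,\mathrm{KL}(P_{U_\lambda\mid Y}\|\phi)=I(Y;U_\lambda)+\mathrm{KL}(P_{U_\lambda}\|\phi)\le I(Y;U_\lambda)+C\lambda^2kn.$$
Combine this with (13) and put $\mu=\lambda/2$. For $n^{-1/100}\le\mu\le1/4$,
$$q(\mu)\le C_1\Big(\mu+\frac{q(8\mu)}\gamma+\frac{q(8\mu)^3}{\gamma\mu^2}\Big),\tag{14}$$
where $C_1$ depends only on $\Lambda$.

Choose $C_2\ge2C_1$ with $q\le C_2/4$, so that the claim holds for $\mu\ge1/4$. Choose $\gamma\ge2C_1(8+512C_2^2)$, and large enough for the earlier requirements. Then (14) shows that $q(8\mu)\le8C_2\mu$ implies $q(\mu)\le C_2\mu$. Downward induction completes the proof. ∎

### A.5 Every row is hidden

Fix this $\gamma$. From now on let $1000\gamma n\le k\le2000\gamma n$.

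**Lemma A.6.** *Replicas given $Y$ satisfy*
$$\mathbb E\max_{a,b}|\langle\chi_a,\chi_b'\rangle|+n\,\mathbb E\max_{a,b}|T_{ab}|=O(n^{1-1/400}).$$

*Proof.* Let $\lambda=n^{-1/100}$ and $V=\sqrt\lambda\,x_1+Z'$. In the model with $\gamma n$ rows, put $\iota=\log[p(V\mid Y)/\phi(V)]$. It depends on $Y$ only through the Gram matrix. By (3) and Proposition A.5, $\mathbb E\iota\le C_2\lambda^2n/2$. Also $\mathbb E\iota_-\le1$, because $\mathbb Ee^{-\iota}\le1$.

The gradient of $\iota$ in $(\omega_1,Z')$ is bounded by $C(\|\nabla_Y\iota\|+|\nabla_V\iota|)$. By (9), each fixed $L^p$ norm of this bound is $O(\sqrt n)$. Applying (2) to the conditional expectation below shows that
$$\mathbb E[\iota_+\mid\omega_1,Z']\le C_2\lambda^2n\tag{15}$$
with probability $1-O(n^{-5})$.

Choose 1000 disjoint groups of $\gamma n-1$ rows among rows $2,\dots,k$. Let $A^{(j)}$ be the Gram matrix of row 1 together with group $j$, and let $\iota_j$ be the corresponding variable. Given $(\omega_1,Z')$, the $\iota_j$ are independent. Put $u=\lambda^{3/2}n$. By (15) and Markov's inequality,
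$$\mathbb P\big(\min_j\iota_j>u\big)\le(C_2\sqrt\lambda)^{1000}+O(n^{-5})=O(n^{-5}).$$

Let $\theta$, with $|\theta|\le1$, be a function of $A$ and of independent randomness. For each $j$, it is a function of $A^{(j)}$ and of variables independent of $(A^{(j)},V)$. Changing the conditional law of $V$ to $\phi$ gives
$$\mathbb P\big(|\langle V,\theta\rangle|>2\sqrt u,\ \iota_j\le u\big)\le e^u\cdot2e^{-2u}.$$
Since $Z'$ is independent of $\theta$, also $\mathbb P(|\langle Z',\theta\rangle|>2\sqrt u)\le2e^{-2u}$. Hence
$$\mathbb P\big(|\langle x_1,\theta\rangle|>4n^{1/2-1/400}\big)=O(n^{-5}),$$
and the same holds for every row.

A replica $\omega'$ can be generated from $A$ and independent randomness. Take $\theta$ proportional to $(0,0,\chi_b')$, and then to $(A^{-1}y_b',0,0)$. These vectors have norms at most $C\sqrt n$ and, on $\mathcal E$, at most $\sqrt{2/k}$. A union bound over $a,b$ and the tail bound for $R^\perp$ in (6) finish the proof. ∎

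### A.6 Proof of Theorem 3.1

Take $\lambda=0$ in (12) and write $Z=(Z_1+Z_2)/\sqrt2$. By symmetry we may replace $Z$ there by $\sqrt2Z_1$. Apply (1) once more, now to $h_a$, and integrate by parts in $Z_2$. This gives
$$\zeta_t=\frac{2c_t^3}{\eta_t^2}\mathbb E[\mathcal V\mid Y_t],\qquad \mathcal V=\mathbb E\Big[\sum_ao_a\,\chi_a[\cdot,Z_1^\top o_a,Z_2^\top o_a]^\top\Bigm|Y,Z_1,Z_2\Big].\tag{16}$$
Given $Y$, the matrix $\mathcal V$ is bilinear in the independent Gaussian matrices $Z_1,Z_2$.

We use the iterated noncommutative Khintchine inequality, which goes back to Haagerup and Pisier, in the form [20, Theorem 2.4]. It states that
$$\mathbb E\Big\|\sum_{i,j}g_ig_j'B_{ij}\Big\|\le C\log(N)\,s.$$
Here $g,g'$ are independent standard Gaussian vectors and $N\ge2$ bounds all dimensions. The number $s$ is the largest norm of the four block matrices obtained by attaching each of $i,j$ to either the row or the column index. We bound these four norms for $\mathcal V$.

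*Both indices attached to the column.* The squared norm is
$$\sup_{|u|=1}\mathbb E\Big[\sum_{a,b}\langle u,o_a\rangle\langle u,o_b'\rangle T_{ab}^2\langle\chi_a,\chi_b'\rangle\Bigm|Y\Big]\le\mathbb E\Big[\max_{a,b}|\langle\chi_a,\chi_b'\rangle|\Bigm|Y\Big],$$
because $(T_{ab}^2)$ is doubly stochastic and so has norm one.

*Both indices attached to the row.* By (5), the squared norm is
$$\sup_{|u|=1}\mathbb E\Big[\sum_{a,b}T_{ab}^3\big\langle\chi_a[u,\cdot,\cdot],\chi_b'[u,\cdot,\cdot]\big\rangle\Bigm|Y\Big]\le Ck\,\mathbb E\Big[\max_{a,b}|T_{ab}|\Bigm|Y\Big].$$

*One index on each side.* The block matrix is the conditional expectation of $\sum_a(o_a\otimes o_a)o_a^\top\otimes\tilde\chi_a$, where $\tilde\chi_a$ is an $n\times n^2$ unfolding of $\chi_a$. The summands have mutually orthogonal row spaces and column spaces. By (5), the norm is at most $C$.

Lemma A.6 now gives $\mathbb E\|\mathcal V\|=O(n^{1/2-1/800}\log n)$.

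Let $\mathcal W$ be the 1-Wasserstein distance for the operator norm. If $f$ is smooth and 1-Lipschitz for that norm, then
$$\Big|\frac d{dt}\mathbb Ef(Y_t)\Big|=|\mathbb E\langle\nabla f(Y_t),\zeta_t\rangle|\le\mathbb E\|\zeta_t\|.$$
Kantorovich duality and (16) give
$$\mathcal W(Y,G)\le\mathbb E\|Y-Y_{1/n}\|+\mathbb E\|\mathcal V\|\int_{1/n}^\infty\frac{2c_t^3}{\eta_t^2}dt=O(n^{1/2-1/800}\log^2n).$$
Also $\mathbb E\|OS-Y\|\le C\rho\sqrt k$. Thus $\limsup_n\mathcal W(OS,G)/\sqrt k\le C\rho$. Since $\gamma$ does not depend on $\rho$, we may let $\rho\to0$. The sequence of maps was arbitrary, so the convergence is uniform over $\Lambda$-regular maps and over $k$ in the stated range.

For any larger $k$, split the rows into blocks with sizes in that range, and couple the blocks independently. Each block error has mean $o(\sqrt n)$ and third moment $O(n^{3/2})$, hence second moment $o(n)$. The squared norm of the stacked error is at most the sum of the squared block norms, which has mean $o(k)$. Finally multiply both matrices by one more independent Haar matrix, so that the total rotation is Haar and independent of $S$. The theorem holds with $\gamma_\Lambda=1000\gamma$. ∎

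## B Iteration over the layers

*Proof of Theorem 3.2.* Given the previous layers, the rows of $X_\ell^{\rm lin}$ are independent Gaussian vectors with covariance $(\kappa_1^\ell)^2K_{\ell-1}^{\rm lin}+(\kappa_*^\ell)^2I$. Standard Gaussian concentration shows that $K_\ell^{\rm lin}$ satisfies Assumption 2.1 with $r_{\ell+1}$ in place of $r_1$. The norm bound does not depend on the widths, provided $k_1,\dots,k_\ell\ge n$.

Suppose the coupling has been built up to layer $\ell-1$. Then $K=K_{\ell-1}$ also satisfies Assumption 2.1. Condition on the data and on everything constructed so far. We work on an event of probability tending to one, on which $\|K\|$ is bounded and $\|K-r_\ell I\|_{\max}\le\delta_n$ for a deterministic $\delta_n\to0$. Off this event, use any coupling.

Let the columns of $V$ be an orthonormal basis of the column space of $X_{\ell-1}$, of dimension $p\le n$. Put $B=V^\top X_{\ell-1}/\sqrt{k_{\ell-1}}$, so that $B^\top B=K$. For $w\sim\mathcal N(0,I_p)$ set
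$$g=B^\top w,\qquad D=\operatorname{diag}\big(\mathbb E\sigma_\ell'(g_i)\big),\qquad s=\sigma_\ell(g)-Dg,\qquad \Sigma=\mathbb Ess^\top.$$
Then $\mathbb Esw^\top=0$ and $\|D-\kappa_1^\ell I\|\to0$. By oddness, $s_i$ contains only Hermite components of degree at least three, so $|\Sigma_{ij}|=O(|K_{ij}|^3)$ for $i\ne j$. Consequently
$$\sum_{j\ne i}|\Sigma_{ij}|=O(\delta_n\|K\|^2).$$
The diagonal entries converge uniformly to $(\kappa_*^\ell)^2$. Hence $\|\Sigma-(\kappa_*^\ell)^2I\|\to0$.

We have $\nabla s=(\operatorname{diag}\sigma_\ell'(g)-D)B^\top$. This has bounded operator norm, and it is Lipschitz for $|\cdot|$ with constant $\operatorname{Lip}(\sigma_\ell')\|K\|$. Therefore
$$F(w)=(w,\Sigma^{-1/2}s)\in\mathbb R^{p+n}$$
is $\Lambda_\ell$-regular, with $\Lambda_\ell$ independent of the widths. Take $\gamma_*=2\max_\ell\gamma_{\Lambda_\ell}$.

Apply Theorem 3.1 with the rows of $W_\ell V$ as the vectors $w$, and construct the coupling independently of $W^\perp=W_\ell(I-VV^\top)$. We obtain $O_\ell$ and independent standard Gaussian matrices $G,\Xi_\ell$ with
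$$\|O_\ell W_\ell V-G\|+\|O_\ell X_\ell-\kappa_1^\ell GB-\kappa_*^\ell\Xi_\ell\|=o(\sqrt{k_\ell})\tag{17}$$
in probability. Define
$$W_\ell^{\rm lin}=(GV^\top+O_\ell W^\perp)O_{\ell-1}^\top.$$
The matrix $O_\ell W^\perp$ has the law of $W^\perp$ and is independent of $(G,\Xi_\ell)$. Thus, given the past, $W_\ell^{\rm lin}$ and $\Xi_\ell$ are independent standard Gaussian matrices, as required. The bound on the weights is the first part of (17).

Put $E_\ell=(O_\ell X_\ell-X_\ell^{\rm lin})/\sqrt{k_\ell}$. Since $GB=W_\ell^{\rm lin}O_{\ell-1}X_{\ell-1}/\sqrt{k_{\ell-1}}$, the second part of (17) gives
$$\big\|E_\ell-\kappa_1^\ell W_\ell^{\rm lin}E_{\ell-1}/\sqrt{k_\ell}\big\|\to0.$$
The matrix $E_{\ell-1}$ has rank at most $n$ and is independent of $W_\ell^{\rm lin}$. So $\|W_\ell^{\rm lin}E_{\ell-1}\|\le3\sqrt{k_\ell}\,\|E_{\ell-1}\|$ with probability tending to one. This closes the induction. ∎

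## C Obstructions to a coupling

*Proof of Proposition 5.1.* Let $\sigma=\sigma_L$, $g\sim\mathcal N(0,r_L)$ and $\tilde g\sim\mathcal N(0,r_{L+1})$. First, $\sigma(g)$ is not Gaussian. If $\sigma'(t)=0$ for some $t$, then $\mathbb P(|\sigma(g)-\sigma(t)|\le\epsilon)$ is at least of order $\sqrt\epsilon$, which excludes a bounded density. Otherwise $\sigma$ is strictly monotone, and a monotone map between centered Gaussian laws is linear.

Hence there is a bounded 1-Lipschitz $\psi$ with
$$\mathbb E\psi(\sigma(g))-\mathbb E\psi(\tilde g)=4c>0.$$
The function $\Psi(v)=n^{-1}\sum_i\psi(v_i)$ is $n^{-1/2}$-Lipschitz. By Appendix B, both $K_{L-1}$ and $K_{L-1}^{\rm lin}$ satisfy Assumption 2.1. The pairwise correlations vanish uniformly, so Chebyshev's inequality gives $\Psi(X_L^\top e_1)\to\mathbb E\psi(\sigma(g))$ in probability.

Condition on the previous linear layers, on the event where their bounds hold. For a fixed unit vector $\theta$, the vector $(X_L^{\rm lin})^\top\theta$ is Gaussian with bounded covariance and with variances tending to $r_{L+1}$. Thus $\Psi((X_L^{\rm lin})^\top\theta)\le\mathbb E\psi(\tilde g)+c$ outside an event of probability $e^{-c'n}$. Also $\|X_L^{\rm lin}\|=O(\sqrt n)$ with probability tending to one. For small $\gamma_0$, a union bound over a net of size $e^{O(k_L)}$ gives
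$$\sup_{|\theta|=1}\Psi\big((X_L^{\rm lin})^\top\theta\big)\le\mathbb E\psi(\tilde g)+2c$$
with probability tending to one. For any orthogonal $O$, take $\theta=Oe_1$. Then $|(OX_L-X_L^{\rm lin})^\top\theta|\ge c\sqrt n$. ∎

*Proof of Proposition 5.2.* Write $k=k_1$. The matrix $K_1$ takes at most $2^{kn}$ values. Given $X_0$, we have $K_1^{\rm lin}=\Sigma^{1/2}G^\top G\Sigma^{1/2}/k$ with $G$ standard Gaussian and $\Sigma\succeq(1-2/\pi)I$.

Split the columns of $G$ into two halves $G_1,G_2$. With probability tending to one, $G_1^\top G_1\succeq kI/16$. Given such a $G_1$, the matrix $G_1^\top G_2/k$ is Gaussian in dimension $N\ge n^2/5$, with covariance at least $I/(16k)$.

If $K_1^{\rm lin}$ is within $\epsilon$ of a prescribed matrix in operator norm, then $G_1^\top G_2/k$ lies in a prescribed Euclidean ball of radius $3\epsilon\sqrt n$. Bounding the density by its maximum shows that this has conditional probability at most $(C'\epsilon\sqrt\gamma)^N$, with $C'$ absolute. For $\epsilon=e^{-C\gamma}$ and $C$ large, the union bound over $2^{\gamma n^2}$ values tends to zero. ∎
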